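# A Short Convergence Proof for the Inertial Projected Forward-Backward Algorithm with Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the weak convergence theorem of Suantai, Kankam and Cholamjiak for minimizing a sum $f+g$ of convex functions over a closed convex set $\Omega$. As in their theorem, $\nabla f$ is bounded and uniformly continuous on bounded sets, and the inertial parameters are summable. We also assume that $\Omega$ contains an unconstrained minimizer of $f+g$. The original proof uses this condition without stating it, and we show that the theorem is false if it is omitted. Our proof rests on one estimate of the objective, applied to both accepted and rejected trial points. The same argument shows that the linesearch terminates and that weak cluster points are optimal. No lower bound on the stepsizes is assumed.

**Keywords:** convex minimization; forward-backward algorithm; linesearch; inertial term; weak convergence

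## 1. Introduction

Consider proper, lower semicontinuous, convex functions $f,g$ on a real Hilbert space $H$, with $f$ finite and differentiable, and put $F=f+g$. The forward-backward method [1] minimizes $F$ by iterating the maps

$$T_\alpha w=\operatorname{prox}_{\alpha g}\big(w-\alpha\nabla f(w)\big),\qquad \alpha>0.$$

To dispense with a Lipschitz condition on $\nabla f$, Bello Cruz and Nghia [2], following Tseng [3], reduce $\alpha$ geometrically until

$$\alpha\|\nabla f(T_\alpha w)-\nabla f(w)\|\le\delta\|T_\alpha w-w\|, \tag{1}$$

where $\delta\in(0,\frac12)$ is fixed. We call $\alpha$ *accepted at $w$* if (1) holds, and *rejected at $w$* otherwise. Salzo [4] studied this rule and several others in variable metrics.

Suantai, Kankam and Cholamjiak [5] added a projection and an inertial term, the latter in the tradition of Polyak [6] and Nesterov [7]. Their method addresses the problem

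$$\min_{u\in\Omega}F(u), \tag{2}$$

where $\Omega\subseteq H$ is nonempty, closed and convex. Their main result [5, Theorem 1] asserts that, for summable inertial parameters, the iterates converge weakly to a point of the solution set $S_*$ of (2).

Two points in that result need attention.

First, its proof treats solutions of (2) as minimizers of $F$ on all of $H$. Inequality (15) of [5] uses $F(v)\ge F(u_*)$ for $u_*\in S_*$ and a point $v$ that may lie outside $\Omega$. The proof then ends with $0\in\partial F(\bar u)$ at a point $\bar u\in\Omega$, which is possible only if $\Omega$ meets $\operatorname{argmin}_H F$. We state this condition as (A3). Without it the iterates need not converge (Example 1).

Second, the passage to the limit in (19) of [5] divides a null sequence by the stepsizes. These can tend to zero (Example 2), and a complete proof must cover that case.

The closest complete argument we know is that of [2], for the method without inertia or projection. It uses an inequality comparing $\|T_\alpha w-w\|$ for different stepsizes (Lemma 2.4), a separate termination proof (Lemma 3.1), and two cases for cluster points (Theorem 4.2). The termination proof and both cases each pass to the limit in the graph of a subdifferential. The comparison inequality also appears in [4,8] and in the recent linesearch analysis [9].

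We prove the theorem of [5], with (A3) made explicit, without the comparison inequality and without any limit of subgradients. A fixed minimizer bounds the rejected trial points, and the estimate that controls accepted points also controls the objective at rejected ones. This settles termination and optimality together. The inertial term is handled by one chain of inequalities between distances, which replaces the two sequence lemmas and the squared-norm expansions of [5].

Several ingredients are borrowed. Estimate (3) below is the computation in [2, Proposition 4.1], taken before the test (1) is applied. Using a failed test twice, first with boundedness and then with uniform continuity of $\nabla f$, also comes from [2]. The growth factor $1+2\theta_k$ is that of Hanjing and Suantai [10]. Our contribution is the shorter route through these ideas. The papers [2,4] also treat problems without minimizers and functions $f$ that are not finite everywhere, which we do not.

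Section 2 lists the standard facts we need, and Section 3 contains the theorem and its proof. Section 4 gives the two examples, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_\Omega$ for the metric projection onto $\Omega$, and

$$\partial g(p)=\{a\in H: g(y)\ge g(p)+\langle a,y-p\rangle\ \text{for all } y\in H\}.$$

We use the following textbook facts [11].

- **(P1)** The maps $P_\Omega$ and $\operatorname{prox}_{\alpha g}$ are nonexpansive on $H$. Moreover, $p=\operatorname{prox}_{\alpha g}x$ if and only if $(x-p)/\alpha\in\partial g(p)$.
- **(P2)** A minimizer $z$ of $F$ on $H$ satisfies $-\nabla f(z)\in\partial g(z)$. Equivalently, $T_\alpha z=z$ for every $\alpha>0$.
- **(P3)** Closed convex sets are weakly closed, and lower semicontinuous convex functions are weakly lower semicontinuous.

**Lemma 1** (Opial [12]). *Let $S\subseteq H$ be nonempty. Suppose that $\|u^k-z\|$ converges for every $z\in S$, and that every weak sequential cluster point of $(u^k)$ lies in $S$. Then $(u^k)$ converges weakly to a point of $S$.*

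**Proof.** The sequence is bounded, so it suffices to show that any two weak sequential cluster points $x,y$ coincide. Since $x,y\in S$, the quantity

$$2\langle u^k,x-y\rangle=\|u^k-y\|^2-\|u^k-x\|^2+\|x\|^2-\|y\|^2$$

converges. Its limits along the two subsequences give $\langle x,x-y\rangle=\langle y,x-y\rangle$, so $x=y$. $\square$

## 3. Results

Conditions (A1) and (A2) are those of [5], and (A3) is the condition used tacitly there.

- **(A1)** The functions $f,g$ are proper, lower semicontinuous and convex, and $f$ is differentiable on $H$.
- **(A2)** On every bounded subset of $H$, the gradient $\nabla f$ is bounded and uniformly continuous.
- **(A3)** $\Omega\cap\operatorname{argmin}_H F\neq\emptyset$.

Under these conditions $F_*=\min_H F$ is finite and $S_*=\Omega\cap\operatorname{argmin}_H F$.

**Algorithm 1** ([5, Algorithm 5]). Choose $u^0,u^1\in H$, $\sigma>0$, $\phi\in(0,1)$, $\delta\in(0,\frac12)$ and $\theta_k\ge0$. For $k\ge1$, compute

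$$w^k=u^k+\theta_k(u^k-u^{k-1}),\qquad v^k=T_{\alpha_k}w^k,\qquad u^{k+1}=P_\Omega v^k,$$

where $\alpha_k$ is the first of $\sigma,\sigma\phi,\sigma\phi^2,\dots$ that is accepted at $w^k$.

**Theorem 1.** *Assume (A1)–(A3) and $\sum_{k\ge1}\theta_k<\infty$. Then every linesearch in Algorithm 1 terminates, and $(u^k)$ converges weakly to a point of $S_*$.*

**Proof.** Fix any $z\in S_*$.

*Step 1: An estimate for every trial point.* Let $w\in H$, $\alpha>0$ and $p=T_\alpha w$. By (P1) and the convexity of $f$,

$$\begin{aligned}
g(p)-g(z)&\le\big\langle \tfrac1\alpha(w-p)-\nabla f(w),\,p-z\big\rangle,\\
f(w)-f(z)&\le\langle\nabla f(w),\,w-z\rangle,\\
f(p)-f(w)&\le\langle\nabla f(p),\,p-w\rangle.
\end{aligned}$$

Adding these and applying the Cauchy–Schwarz inequality gives

$$0\le F(p)-F_*\le\tfrac1\alpha\langle w-p,\,p-z\rangle+\|\nabla f(p)-\nabla f(w)\|\,\|p-w\|. \tag{3}$$

*Step 2: Rejected stepsizes.* We claim:

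$$\text{if } x_n\rightharpoonup x,\ \ \beta_n\to0^+,\ \text{ and each }\beta_n\text{ is rejected at }x_n,\ \text{ then } F(x)=F_*. \tag{4}$$

Put $p_n=T_{\beta_n}x_n$ and $e_n=\|\nabla f(p_n)-\nabla f(x_n)\|$. By (P1) and (P2),

$$\|p_n-z\|\le\|x_n-z\|+\beta_n\|\nabla f(x_n)-\nabla f(z)\|.$$

Since $(x_n)$ is bounded, (A2) shows that $(p_n)$ and then $(e_n)$ are bounded. Rejection means that

$$\|p_n-x_n\|<\beta_ne_n/\delta. \tag{5}$$

Thus $p_n-x_n\to0$, so $p_n\rightharpoonup x$, and $e_n\to0$ by uniform continuity. Substituting (5) into (3) yields

$$F(p_n)-F_*\le e_n\big(\|p_n-z\|/\delta+\|p_n-x_n\|\big)\to0.$$

By (P3), $F(x)=F_*$, which proves (4).

In particular, the linesearch terminates at every $w\in H$. Otherwise (4), with $x_n=w$ and $\beta_n=\sigma\phi^n$, would make $w$ a minimizer of $F$. But then $T_\sigma w=w$, so $\sigma$ would be accepted.

*Step 3: Accepted stepsizes.* Apply (3) with $w=w^k$ and $\alpha=\alpha_k$. Using (1) and the identity $2\langle w-p,p-z\rangle=\|w-z\|^2-\|p-z\|^2-\|w-p\|^2$, we get

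$$2\alpha_k\big(F(v^k)-F_*\big)+(1-2\delta)\|v^k-w^k\|^2\le\|w^k-z\|^2-\|v^k-z\|^2. \tag{6}$$

Both terms on the left are nonnegative. Put $d_k=\|u^k-z\|$ and $R_k=\max_{0\le j\le k}d_j$, so that $\|w^k-u^k\|\le2\theta_kR_k$. Since $P_\Omega z=z$, (P1) and (6) give

$$d_{k+1}\le\|v^k-z\|\le\|w^k-z\|\le d_k+2\theta_kR_k. \tag{7}$$

Hence $R_{k+1}\le(1+2\theta_k)R_k$, and so $R_k\le R:=R_1\exp(2\sum_j\theta_j)$. By (7), the nonnegative sequence $d_k+2R\sum_{j\ge k}\theta_j$ is nonincreasing. Therefore $(d_k)$ converges, and all four members of (7) have the same limit. The right side of (6) thus tends to zero, and we obtain

$$w^k-u^k\to0,\qquad v^k-w^k\to0,\qquad \alpha_k\big(F(v^k)-F_*\big)\to0. \tag{8}$$

*Step 4: Cluster points.* Let $u^{k_n}\rightharpoonup\bar u$. Since $u^k\in\Omega$ for $k\ge2$, we have $\bar u\in\Omega$. By (8), both $w^{k_n}$ and $v^{k_n}$ converge weakly to $\bar u$.

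Suppose that $F(\bar u)>F_*$. Then $\liminf_nF(v^{k_n})>F_*$ by (P3), so (8) forces $\alpha_{k_n}\to0$. For large $n$ we have $\alpha_{k_n}<\sigma$, so the preceding trial stepsize $\alpha_{k_n}/\phi$ was rejected at $w^{k_n}$. Now (4) gives $F(\bar u)=F_*$, a contradiction.

Hence $\bar u\in S_*$. Since Step 3 applies to every $z\in S_*$, Lemma 1 completes the proof. $\square$

## 4. Examples

The first example shows that (A3) cannot be replaced by $S_*\ne\emptyset$, for any choice of linesearch parameters. This is so even when $F$ is a strongly convex quadratic.

**Example 1.** Let $H=\mathbb R^2$, $g=0$, $c=16/\delta^2$, and

$$f(s,t)=\frac1\sigma\Big(s^2+\frac{\delta t^2}{4}\Big),\qquad\Omega=\mathbb R\times\{c\}.$$

Conditions (A1) and (A2) hold, and $S_*=\{(0,c)\}$. For $w=(s,c)$ with $s=\pm1$, the point $p=T_\sigma w$ satisfies

$$p-w=(-2s,\,-8/\delta),\qquad\sigma\big(\nabla f(p)-\nabla f(w)\big)=(-4s,\,-4).$$

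Since $4\sqrt2<8\le\delta\|p-w\|$, the stepsize $\sigma$ is accepted, and $P_\Omega p=(-s,c)$. With $\theta_k=0$ and $u^0=u^1=(1,c)$, the iterates alternate between $(1,c)$ and $(-1,c)$. They do not converge, and neither cluster point solves (2).

The second example shows that the hypotheses of Theorem 1 give no positive lower bound on the stepsizes. This phenomenon was already observed in [2].

**Example 2.** Let $H=\Omega=\mathbb R$, $g=0$, $f(x)=\frac23|x|^{3/2}$, $\theta_k=0$ and $u^0=u^1=1$. Conditions (A1)–(A3) hold, with $S_*=\{0\}$. For $w>0$ and $p=w-\alpha\sqrt w$, the test (1) reads

$$|f'(p)-\sqrt w|\le\delta\sqrt w.$$

It forces $f'(p)>0$, hence $p>0$ and $\alpha<\sqrt w$. By induction, $u^k>0$ and $\alpha_k<\sqrt{u^k}$ for all $k\ge1$. Theorem 1 gives $u^k\to0$, so $\alpha_k\to0$.

## 5. Conclusions

Under (A1)–(A3) and with summable inertial parameters, the projected forward-backward algorithm of [5] is well defined and converges weakly to a solution. The proof covers arbitrary real Hilbert spaces, all starting points and the full parameter range of that theorem, including runs whose stepsizes tend to zero. Beyond elementary convex analysis it needs only Opial's lemma. Example 1 shows that the unstated hypothesis (A3) cannot simply be dropped.
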